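# A SHORT PROOF OF THE PERTURBATION BOUNDS FOR STOCHASTIC TRACKING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aguech, Moulines and Priouret expanded the error of a linear tracking algorithm with step-size $\mu$ into terms whose $L_p$ norms are $O(\mu^{(r-1)/2})$, $r=0,1,\dots,n$, for weakly dependent, possibly nonstationary data. We give a short, self-contained proof of their theorem. The first two random kernels of the expansion are bounded by expanding an even power, and the others follow by bisecting the time interval. No summation by parts is needed. The proof covers all real exponents under the order of weak dependence originally stated.

**keywords** 60G35, 62L20, 93E10, 93E15

## 1. Introduction

Suppose that a drifting parameter $\theta_t\in\mathbb R^d$ is observed through the regression $y_t=\phi_t^T\theta_t+v_t$ and estimated by

$$\hat\theta_{t+1}=\hat\theta_t+\mu L_t(y_t-\phi_t^T\hat\theta_t).$$

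Here $\mu>0$ is the step-size and $L_t$ is a random gain; the choice $L_t=\phi_t$ gives the LMS algorithm. Apart from a transient term, the error $\tilde\theta_t=\hat\theta_t-\theta_t$ is the solution of

$$x_{t+1}=(I-\mu F_t)x_t+\xi_t,\qquad x_0=0, \tag{1}$$

where $F_t=L_t\phi_t^T$, $\xi_t=\mu L_tv_t-w_{t+1}$ and $w_{t+1}=\theta_{t+1}-\theta_t$.

First order approximations of this error go back to Ljung and Priouret (1991) and Solo (1992). Aguech, Moulines and Priouret (2000), cited below as AMP, obtained an expansion of arbitrary order. Their main result, Theorem 1, bounds each of its terms.

The expansion is now widely used in linear stochastic approximation. Durmus *et al* (2022) and Levin *et al* (2025) use its first few terms for bounded matrices driven by a uniformly geometrically ergodic Markov chain. Butyrin *et al* (2025) use it for bounded independent data. Under the general assumptions of AMP, we know of no proof other than the original one.

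That proof first bounds unweighted iterated sums of the matrices $E(F_t)-F_t$ (Propositions 4–6 of AMP). It then inserts the deterministic weights by repeated summation by parts, and controls the resulting commutator terms in two auxiliary classes of processes (Lemmas 2–6 of AMP). Our starting point is that this transfer is unnecessary. The underlying moment inequality controls a sum of *absolute values* of mixed moments, so bounded weights can be kept from the outset. The whole proof then consists of two short lemmas and a geometric series.

The tools are known, and each is proved below in the form needed. Lemma 1 is the largest-gap argument of Doukhan and Louhichi (1999), which AMP also use. The bisection in Lemma 2 is an elementary discrete form of the extension principle of Lyons (1998), which rests on Chen's identity. Kifer (2023) applies that principle, with the same scale of moment exponents, to unweighted iterated sums of stationary processes. The final summation against the excitation and the remainder bound follow AMP. Our contribution is the direct estimate of the weighted kernels.

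## 2. Perturbation expansion: the method

Put $\bar F_t=E(F_t)$ and $Z_t=\bar F_t-F_t$. The terms of the expansion start from $J_0^{(r)}=0$ and satisfy

$$
\begin{aligned}
J^{(0)}_{t+1}&=(I-\mu\bar F_t)J^{(0)}_t+\xi_t,\\
J^{(r)}_{t+1}&=(I-\mu\bar F_t)J^{(r)}_t+\mu Z_tJ^{(r-1)}_t,\qquad r\ge1 .
\end{aligned}\tag{2}
$$

The remainder is $H^{(n)}_t=x_t-J_t^{(0)}-\dots-J_t^{(n)}$. Subtracting the equations (2) from (1) gives

$$H^{(n)}_{t+1}=(I-\mu F_t)H^{(n)}_t+\mu Z_tJ^{(n)}_t,\qquad H_0^{(n)}=0. \tag{3}$$

For $t\ge s$, with empty products equal to $I$, write

$$\Phi(t,s)=(I-\mu F_t)\cdots(I-\mu F_{s+1}),\qquad \psi(t,s)=(I-\mu\bar F_t)\cdots(I-\mu\bar F_{s+1}).$$

## 3. Main results

### 3.1. Notations and definitions

We write $|X|$ for the Euclidean (Frobenius) norm of a vector or matrix, and $\|X\|_p=(E|X|^p)^{1/p}$. Intervals $(s,t]$ consist of integers. The assumptions below are those of AMP.

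### 3.2. Assumptions on $\{F_t\}_{t\ge0}$

Let $\mu_0>0$ and $0<\beta<1/\mu_0$. We write $F\in\mathcal S(\beta,\mu_0)$ (*averaged exponential stability*) if, for some $M<\infty$,

$$|\psi(t,s)|\le M(1-\beta\mu)^{t-s},\qquad 0\le s\le t,\quad 0<\mu\le\mu_0. \tag{4}$$

We write $F\in\mathcal S(a,\beta,\mu_0)$ if a bound of the same form holds for $\|\Phi(t,s)\|_a$.

Let $\delta(0),\delta(1),\dots$ be positive numbers decreasing to zero. The process $F$ is *$(\delta,Q)$-weakly dependent* if, for some $C<\infty$,

$$|\operatorname{cov}(f_1\cdots f_j,\ f_{j+1}\cdots f_k)|\le C\delta(g) \tag{5}$$

whenever $1\le j<k\le Q$, $u_1\le\dots\le u_k$, $u_{j+1}-u_j\ge g\ge0$, and $f_i$ is an entry of $F_{u_i}$. The expectations involved are assumed to exist. The lag $g=0$ is included, as it is in the proof of Proposition 5 of AMP. Section 5 shows that it must be.

### 3.3. Assumptions on the excitation sequence $\{\xi_t\}_{t\ge0}$

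We write $\xi\in\mathcal N(p,q;F)$ if there is a constant $\rho_{p,q}(\xi)<\infty$ such that

$$\Big\|\sum_{k=s}^tG_k\xi_k\Big\|_p\le\rho_{p,q}(\xi)\Big(\sum_{k=s}^t\|G_k\|_q^2\Big)^{1/2} \tag{6}$$

for all $0\le s\le t$ and all row vectors $G_k\in L_q$ measurable with respect to $\sigma(F_u,\ u\ge0)$.

### 3.4. The main results

**Theorem 1** (AMP). *Let $n\ge0$ be an integer, let $q\ge p\ge2$ be real, and put $Q=q(n+2)$. Suppose that*

- ***(i)*** $F\in\mathcal S(\beta,\mu_0)$;
- ***(ii)*** *$F$ is $(\delta,Q)$-weakly dependent and $\sum_{g\ge0}(g+1)^{Q/2-1}\delta(g)<\infty$;*
- ***(iii)*** $\xi\in\mathcal N(p,q;F)$.

*Then, with a finite constant $K$ depending only on $F,p,q,n,\beta,\mu_0$,*

$$\sup_{t\ge0}\|J^{(r)}_t\|_p\le K\rho_{p,q}(\xi)\,\mu^{(r-1)/2},\qquad 0\le r\le n,\quad 0<\mu\le\mu_0 .$$

For completeness we include the companion bound on the remainder.

**Theorem 2** (AMP). *Let $p\ge2$ and let $a,b,c>0$ satisfy $1/a+1/b+1/c=1/p$. Suppose that $F\in\mathcal S(a,\beta,\mu_0)$ and $\sup_t\|Z_t\|_b<\infty$. Then, with a finite constant $K'$ independent of $\xi$ and $\mu$,*

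$$\sup_{t\ge0}\|H^{(n)}_t\|_p\le K'\sup_{t\ge0}\|J^{(n+1)}_t\|_c,\qquad n\ge0,\quad 0<\mu\le\mu_0 .$$

Appendices A and B contain the complete proofs.

## 4. Performance of adaptive tracking algorithms

Return to the algorithm of Section 1. Assume the hypotheses of Theorem 2, together with (i) and (ii) for some $q\ge c$. Suppose that $Lv=\{L_tv_t\}$ and $w=\{w_{t+1}\}$ belong to $\mathcal N(c,q;F)$. The constants in both theorems are independent of the excitation, so we may take $\xi_t=\mu L_tv_t-w_{t+1}$. For $0\le r<n$ and $0<\mu\le\mu_0$, Theorem 2 and Theorem 1 (applied in $L_c$) give

$$\sup_{t\ge0}\Big\|\tilde\theta_t-\Phi(t-1,-1)\tilde\theta_0-\sum_{k=0}^rJ_t^{(k)}\Big\|_p\le KK'\big(\mu\rho_{c,q}(Lv)+\rho_{c,q}(w)\big)\mu^{r/2}.$$

This is the expansion of the tracking error to order $r$.

## 5. A worked-out example

Let $d=1$ and $F_t=1+\sigma_t\epsilon_t$, where $\sigma_t$ is deterministic and all the variables $\epsilon_t,\xi_t$ are independent symmetric signs. Then (i) holds with $\beta=1$ and $\mu_0=1/2$, and (iii) holds with $p=q=2$. By (2), for $r\ge1$,

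$$E|J_{t+1}^{(r)}|^2=(1-\mu)^2E|J_t^{(r)}|^2+\mu^2\sigma_t^2E|J_t^{(r-1)}|^2 .$$

If $\sigma_t=1$, then (ii) holds and $E|J_t^{(r)}|^2\to\mu^{r-1}/(2-\mu)^{r+1}$. The exponent in Theorem 1 is therefore exact.

If $\sigma_t=t$, the covariances in (5) vanish for every $g\ge1$, yet $E|J_{t+1}^{(1)}|^2\ge\mu^2t^2$. Thus the lag $g=0$, which supplies uniform moment bounds, cannot be left out of (5).

## Appendix A. A moment inequality for weakly dependent sequences

Until the end of the proof of Theorem 1, its hypotheses are in force. The letter $C$ denotes finite constants depending only on $F,p,q,n,\beta,\mu_0$.

**Lemma 1.** *Let $0\le s<t$ and $N=t-s$. For an integer $1\le k\le Q$, put*

$$B_k=\sum_{s<u_1\le\dots\le u_k\le t}\max|E(z_1\cdots z_k)|,$$

*where the maximum is over all choices of an entry $z_i$ of $Z_{u_i}$, $1\le i\le k$. Then $B_k\le CN^{k/2}$.*

**Proof of Lemma 1:** First, (5) also holds for $Z$ at times $u\ge1$. Indeed, (4) for a single factor with $\mu=\mu_0$ shows that $\sup_{u\ge1}|\bar F_u|<\infty$. Substituting $Z_u=\bar F_u-F_u$ therefore writes a covariance for $Z$ as a combination, with bounded coefficients, of at most $2^k$ covariances for $F$. Each of these has a gap of at least $g$, or vanishes because one of its two products is empty.

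We now use induction on $k$, starting from $B_1=0$. For $k\ge2$, cut each tuple at a largest gap $g=u_{j+1}-u_j$:

$$|E(z_1\cdots z_k)|\le|E(z_1\cdots z_j)|\,|E(z_{j+1}\cdots z_k)|+C\delta(g).$$

Given $j$ and $g$, the tuple is determined by $u_1$ and the other $k-2$ gaps. As $g+1\le N$, the number of such tuples is at most $N(g+1)^{k-2}\le N^{k/2}(g+1)^{k/2-1}$. Hence

$$B_k\le\sum_{j=1}^{k-1}B_jB_{k-j}+CN^{k/2}\sum_{g\ge0}(g+1)^{k/2-1}\delta(g)\le CN^{k/2},$$

by the induction hypothesis and (ii). □

## Appendix B. Proof of Theorems 1 and 2

Put $\lambda=1-\beta\mu$ and $A_u=\lambda^{-1}(I-\mu\bar F_u)$. For $0\le s\le t$, expand the product

$$(A_t+Z_t)\cdots(A_{s+1}+Z_{s+1}),$$

and let $T_r(t,s)$ be the sum of the terms having exactly $r$ factors $Z$. These terms are indexed by the $r$-element subsets of $(s,t]$, which record the positions of those factors. The matrix $T_0(t,s)=\lambda^{-(t-s)}\psi(t,s)$ is deterministic, and $|T_0(t,s)|\le M$ by (4).

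Let $m$ be the smallest positive multiple of $4$ such that $m\ge qn$. Since $q\ge2$,

$$qn\le m\le qn+4\le Q. \tag{7}$$

**Lemma 2.** *For $1\le r\le n$, $0\le s\le t$ and $0<\mu\le\mu_0$,*

$$\|T_r(t,s)\|_{m/r}\le C(t-s)^{r/2}.$$

**Proof of Lemma 2:** Since $T_r(s,s)=0$, we may assume that $N=t-s\ge1$.

*Step 1: even powers.* By definition,

$$T_r(t,s)=\sum_{s<u_1<\dots<u_r\le t}T_0(t,u_r)Z_{u_r}T_0(u_r-1,u_{r-1})\cdots Z_{u_1}T_0(u_1-1,s).$$

An entry $Y$ of this matrix is thus a linear combination of monomials $z_1\cdots z_r$, one for each tuple and each choice of entries $z_i$ of $Z_{u_i}$. The coefficients are deterministic and bounded by $M^{r+1}$.

Let $\ell\ge2$ be an even integer with $k=r\ell\le Q$. Expand $Y^\ell$ and sort the $k$ time indices in each monomial. Lemma 1 gives

$$E|Y|^\ell=E(Y^\ell)\le M^{(r+1)\ell}\,d^{2k}\,k!\,B_k\le CN^{r\ell/2}. \tag{8}$$

For $r=1,2$ we may take $\ell=m/r$, which proves the lemma in these two cases.

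*Step 2: bisection.* Let $r\ge3$ and assume the lemma for all lower orders. Split $(s,t]$ into two intervals as evenly as possible, and repeat until only singletons remain. Generation $i\ge0$ contains at most $2^i$ intervals, each of length at most $\lceil N/2^i\rceil$. Those which are not singletons therefore have length at most $2N/2^i$.

For each $r$-element subset of $(s,t]$, exactly one interval of this family contains the subset and has points of it in both halves, namely the smallest one containing it. Group the terms of $T_r(t,s)$ by this interval $(s',t']$, whose halves we call $(s',h]$ and $(h,t']$, and by the number $j$ of points in $(h,t']$:

$$T_r(t,s)=\sum_{(s',t']}\ \sum_{j=1}^{r-1}T_0(t,t')\,T_j(t',h)\,T_{r-j}(h,s')\,T_0(s',s).$$

By Hölder's inequality and the induction hypothesis, the $L_{m/r}$ norm of a summand is at most

$$M^2\,\|T_j(t',h)\|_{m/j}\,\|T_{r-j}(h,s')\|_{m/(r-j)}\le C(t'-s')^{r/2}.$$

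Since $m/r\ge1$, Minkowski's inequality yields

$$\|T_r(t,s)\|_{m/r}\le C\sum_{i\ge0}2^i\Big(\frac{2N}{2^i}\Big)^{r/2}\le CN^{r/2},$$

where the series converges because $r>2$. □

**Proof of Theorem 1:** Iterating (2), with $I-\mu\bar F_u=\lambda A_u$, gives

$$J^{(r)}_{t+1}=\mu^r\sum_{s=0}^t\lambda^{t-s-r}\,T_r(t,s)\,\xi_s .$$

By (7) and Lemma 2, $\|T_r(t,s)\|_q\le C(t-s)^{r/2}$ for $1\le r\le n$. The same bound holds for $r=0$, with $0^0=1$. Apply (6) to each row, and use $\lambda\ge1-\beta\mu_0>0$ to absorb $\lambda^{-r}$ into the constant:

$$\|J^{(r)}_{t+1}\|_p\le C\rho_{p,q}(\xi)\,\mu^r\Big(\sum_{N\ge0}N^r\lambda^{2N}\Big)^{1/2}.$$

The series is at most

$$\sum_{N\ge0}(N+1)\cdots(N+r)\lambda^N=\frac{r!}{(\beta\mu)^{r+1}}.$$

Hence $\|J^{(r)}_{t+1}\|_p\le C\rho_{p,q}(\xi)\mu^{(r-1)/2}$. □

**Proof of Theorem 2:** Since $H^{(n)}=J^{(n+1)}+H^{(n+1)}$, solving (3) at order $n+1$ gives

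$$H^{(n)}_{t+1}=J^{(n+1)}_{t+1}+\mu\sum_{s=0}^t\Phi(t,s)Z_sJ^{(n+1)}_s .$$

The first term satisfies the required bound because $c\ge p$. For the sum, apply Hölder's inequality with exponents $a,b,c$, and use $\mu\sum_{N\ge0}(1-\beta\mu)^N=1/\beta$. □

**Remark.** If some even integer $\ell\ge q$ satisfies $\ell n\le Q$, then (8) alone bounds all the kernels in $L_q$, and Step 2 can be omitted. This is the case when $q$ is even or when $n\le q$.

Step 2 gives the remaining cases under (ii) exactly as stated. The proof of Proposition 6 of AMP instead rounds each exponent $qn/r$ up to an even integer. This is justified by weak dependence of order $(q+2)n$, but not always by order $q(n+2)$. For $q=3$ and $n=7$, for example, it uses order $28$, whereas (ii) provides order $27$. The proof above uses only order $m=24$.
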